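# A Sharp Bridge-Density Threshold for Connectivity Kernel Clustering of Many Equal Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Connectivity kernel clustering replaces distances by minimax path distances and then minimizes the pairwise clustering cost. It was expected to withstand any bridge of outliers that is less dense than the clusters. We determine what it withstands in a simple model: Poisson samples from $K$ regions of equal volume and equal uniform density in $\mathbb R^p$, $p\ge2$, with thin bridges of relative density $\rho<1$. We let the sample size tend to infinity first, and prove three results on the exact minimizers. (i) If the bridges connect all regions, the critical density for finding every region is $(\eta+o(1))/\ln K$ as $K\to\infty$, where $\eta$ is the critical filling factor of continuum percolation. (ii) In the same setting with small fixed $\rho$, the number of lost regions is of order $\sqrt K$, and $o(\sqrt K)$ additional labels do not prevent this loss. (iii) Over all arrangements of such regions and bridges, the worst fraction of lost regions is $\exp(-(\eta+o(1))/\rho)$ as $\rho\to0$, for $K$ large in terms of $\rho$.

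## 1 Introduction

Fischer, Roth and Buhmann [4] extract elongated clusters by applying a compactness criterion to path-based distances. The first advantage they claim for the method is robustness against outliers. They argue informally that trouble can arise only when a bridge between two clusters is as dense as the clusters themselves.

The distances have since received more attention than the criterion. Their probabilistic analysis goes back to Hartigan [5] and Penrose [9], who used continuum percolation to describe when the single linkage tree contains large separate pieces of high-density regions. Chaudhuri and Dasgupta [2] modified that tree to make it consistent. Chang and Yeung [1] observed experimentally that path-based clustering can be sensitive to noise, and proposed a reweighting. The closest work is by Little, Maggioni and Murphy [6]. They give sufficient conditions for the success of spectral clustering with these distances, after a denoising step and with a suitable kernel width. To our knowledge, no threshold has been established for the criterion of [4].

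In this paper we find that threshold for $K$ equal uniform regions joined by thin bridges, in the limit of large samples. It is $(\eta+o(1))/\ln K$ times the density of the regions. Thus no fixed density ratio is safe for all $K$. We also bound the number of regions lost above the threshold from both sides.

The failure is caused by sampling fluctuations inside the regions. If the bridges have relative density $\rho$, a fraction of about $e^{-\eta/\rho}$ of each region consists of objects that are unusually far from their neighbors. In the kernel embedding, these objects are closer to one point shared by all regions than to the centers of their own regions. Once $Ke^{-\eta/\rho}$ is large, it pays to take a center away from a region and put it at that point.

The percolation facts and the cube-gluing argument of section 3 are standard [9, 10]. Our contribution is the analysis of the resulting optimization problem.

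## 2 Regions and Bridges

For $n$ objects $X_1,\dots,X_n\in\mathbb R^p$, let $G_t$ be the graph joining objects at Euclidean distance at most $t$. The *effective dissimilarity* $d_{ij}$ is the least $t$ for which $i$ and $j$ are connected in $G_t$. The method of [4] chooses a labeling $c$ that minimizes

$$H^{\rm PC}(c;D)=\sum_{C}\frac1{|C|}\sum_{i,j\in C}d_{ij},\tag{1}$$

where $C$ runs over the nonempty label classes, called *clusters*. The $d_{ij}$ form an ultra-metric and are squared Euclidean distances between suitable vectors [4]. The cost (1) is twice the $K$-means cost of these vectors.

**Definition 1.** A *layout* in $\mathbb R^p$, $p\ge2$, is a finite family of closed cubes from a cubic grid of arbitrary mesh. It is divided into *regions* $A_1,\dots,A_K$ and a *bridge set* $B$, subject to the following conditions.

- The regions are pairwise disjoint. Each has volume one and is connected through shared faces.
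- The volume of $B$ is at most one.
- The face-connected components of the whole family, called *islands*, are pairwise disjoint, and each contains a region.

A layout is *connected* if it has only one island.

Regions may be arbitrarily elongated or nested. A connected layout exists for every $K$: take a row of unit cubes joined by small cubes of a fine grid. We study the following problem.

**INPUT:** A Poisson process with intensity $1$ on each dilated region $LA_\nu$ and intensity $\rho\in(0,1)$ on $LB$.

**QUESTION:** Which regions are found by the minimizers of (1) with $K$ labels?

Dilating the layout is equivalent to sampling it more densely. We write $N=L^p$, $P_\nu$ for the objects in region $\nu$, and $P_0$ for the bridge objects. "W.h.p." means with probability tending to one as $L\to\infty$, with the layout and $\rho$ fixed.

**Definition 2.** The *overlap* of a cluster $C$ with region $\nu$ is $|C\cap P_\nu|/|C\cup P_\nu|$. The cluster *matches* the region if the overlap exceeds $1/2$. A region is *lost* if no cluster matches it. It is *$\varepsilon$-recovered* if some cluster has overlap at least $1-\varepsilon$ with it.

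A cluster matches at most one region. Throughout, $0<\varepsilon<1/2$.

## 3 The Connectivity Kernel of a Large Sample

In this section we reduce (1) to a $K$-means problem on a tree with a single branch point.

Add the origin to a Poisson process of unit intensity on $\mathbb R^p$. Let $\theta(t)$ be the probability that its component in $G_t$ is infinite, and let $R$ be the infimum of the $t$ for which this happens. The critical radius $r_c=\inf\{t:\theta(t)>0\}$ is positive and finite [10], and $R\ge r_c$ almost surely. With $\omega$ the volume of the unit ball, put

$$\eta=\omega(r_c/2)^p,\qquad \lambda=2^p\eta,\qquad b=r_c\,\rho^{-1/p}.$$

Simulations give $\eta\approx1.128$ in the plane [7]. The number $b$ is the radius at which the bridges begin to percolate. Note that $\omega(b/2)^p=\eta/\rho$ and $\omega b^p=\lambda/\rho$.

The following lemma is quoted. For (a) see [10, ch. 10], for (b) see [11] and [10, ch. 10], and for (c) see [8].

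**Lemma 1.** *At unit intensity the following hold.*

*(a) For $t<r_c$, the probability that the component of the origin reaches distance $\ell$ decays exponentially in $\ell$.*

*(b) For $t>r_c$, consider $G_t$ on the points of a cube of side $s$. With probability tending to one as $s\to\infty$, it has exactly one component of diameter at least $\sqrt s$, and this "big" component comes within distance $t$ of every face.*

*(c) $(1-\theta(t))\,e^{\omega t^p}\to1$ as $t\to\infty$.*

We also use the classical Peierls estimate.

**Lemma 2.** *Let the cells of an $m\times m$ array be empty independently, each with probability at most $q$. Two given cells are joined by a path of occupied, edge-adjacent cells with probability $1-O(q)$, uniformly in $m$.*

*Proof.* If there is no such path, some set of $k\ge1$ empty cells, connected through edges or corners, meets every path between the two cells (planar duality; see [3]). This set has a cell within $\ell_\infty$-distance $k$ of one of the two. Otherwise its bounding rectangle would avoid both and have sides shorter than $m$, and the complement of such a rectangle is connected. The probability of failure is therefore at most $\sum_k2(2k+1)^2(8eq)^k$, which is $O(q)$ for $q\le1/100$. For larger $q$ the claim is trivial. $\square$

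**Lemma 3.** *There is $r_0=r_0(p)$ such that for $t\ge r_0$ and intervals $I\subset[r_0,\infty)$,*

$$\Pr(R\ge t)\le2e^{-\omega t^p},\qquad \Pr(R\in I)\ge\frac12\int_Ip\,\omega r^{p-1}e^{-\omega r^p}\,dr.$$

*Proof.* The first bound follows from lemma 1(c). For the second, condition on the nearest point $x$ to the origin, and put $r=\|x\|$. The integrand is the density of $r$, and $R=r$ whenever $x$ lies in an infinite component of $G_r$.

The process is unconditioned in the tangent half-space beyond $x$. In that half-space, place a two-dimensional quadrant of cubic cells of side $r/(2\sqrt p)$, with the corner cell touching $x$. Points in adjacent cells are at distance at most $r$. By lemma 2 with $m\to\infty$, the corner cell lies in an infinite occupied component with probability at least $1/2$, once $r$ is large. $\square$

We enlarge $r_0$ so that $\Pr(R\ge r_0)<1/10$ and $(1+1/(p\omega r_0^p))^{p-1}\le2$.

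Now return to the sample, and let $s$ be the side of the dilated grid cubes. The *attachment level* of object $i$ is

$$R_i=\min\{d_{ij}:\|X_i-X_j\|\ge\sqrt s\}.$$

For bridge objects we round this value up to $b$ if it is smaller. In the rest of this section, constants may depend on the layout and on $\rho$. The symbols $O_P$ and $o_P$ denote bounds in probability.

**Lemma 4.** *In a connected layout:*

*(a) $\sum_{i,j}d_{ij}^2=O_P(N^2)$ and $\sum_iR_i^2=O_P(N)$. Moreover $\max_{i,j}d_{ij}=O(\ln N)$ w.h.p.*

*(b) For every continuous $f$ of at most linear growth, in probability,*

$$\frac1N\sum_{i\in P_\nu}f(R_i)\to\mathbb Ef(R)\quad(\nu\ge1),\qquad \frac1N\sum_{i\in P_0}f(R_i)\to\rho\,{\rm vol}(B)\,\mathbb Ef(\rho^{-1/p}R).$$

*Proof.* (a) Add two points $x,y$ of the support to the sample. Let $t$ be at most the diameter of the support, and divide each cube into $m^p$ cells, with $m=\lceil2\sqrt p\,s/t\rceil$. Points in face-adjacent cells are at distance at most $t$. Each cell is empty with probability at most $e^{-\gamma t^p}$, for a constant $\gamma>0$.

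One can pass from the cell of $x$ to that of $y$ in a bounded number of moves. Each move either stays in a two-dimensional slice of one cube or crosses to an adjacent cell. Lemma 2 gives $\Pr(d_{xy}>t)=O(e^{-\gamma t^p})$, and for larger $t$ this probability is zero. The two claims on $d_{ij}$ follow from the Mecke formula for expected sums over Poisson points.

Put $g_i=n^{-1}\sum_jd_{ij}$, so that $\sum_ig_i^2=O_P(N)$. W.h.p. every ball of radius $\sqrt s$ contains fewer than $n/2$ objects. Then $R_i\le2g_i+b$ for all $i$.

(b) Before rounding, the event $R_i\le t$ depends only on the points within distance $\sqrt s+t$ of $X_i$. Call $i$ *interior* if this ball lies in its cube. All but $o_P(N)$ objects are interior. For an interior object, the probability of the event tends to $\theta(t)$ in a region and to $\theta(\rho^{1/p}t)$ in a bridge.

Events belonging to disjoint balls are independent, so Chebyshev's inequality gives convergence of the empirical distributions. Rounding does not alter the limit, since $\rho^{-1/p}R\ge b$. The second moment bound in (a) extends the convergence to functions of linear growth. $\square$

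Define $\tilde d_{ij}=\max(R_i,R_j)$ if $i$ and $j$ lie in the same region, and $\tilde d_{ij}=\max(R_i,R_j,b)$ otherwise. This includes the case $i=j$.

**Lemma 5.** *In a connected layout, $|H^{\rm PC}(c;D)-H^{\rm PC}(c;\tilde D)|=o_P(N)$, uniformly over labelings with a fixed number of labels.*

*Proof.* Fix $t\notin\{r_c,b\}$. We first show that the conditions $d_{ij}\le t$ and $\tilde d_{ij}\le t$ agree for all but $o_P(N^2)$ pairs. We may restrict attention to interior objects at distance at least $\sqrt s$ from each other.

Suppose $d_{ij}\le t$. Then both unrounded attachment levels are at most $t$, which suffices if $t>b$. If $t<b$, only $o_P(N)$ bridge objects have such a level. Also, a path between different regions would contain a path of bridge objects with diameter of order $L$. By lemma 1(a), w.h.p. there is none. So, apart from $o_P(N^2)$ pairs, $i$ and $j$ lie in the same region and $\tilde d_{ij}\le t$.

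Suppose $\tilde d_{ij}\le t$. If $t<r_c$, this concerns only $o_P(N)$ objects. If $t>r_c$, each of $i,j$ lies in the big component of its cube, by lemma 1(b). It remains to connect these components.

Let $Q,Q'$ be face-adjacent cubes of one region, and let $Q''$ be the cube formed by their adjoining halves. The big components of $Q$ and $Q'$ each contain a path in $Q''$ of diameter at least $s/2-2t$. Both therefore meet the big component of $Q''$. This connects all big components of a region.

If $t>b$, keep all bridge objects and each other object with probability $\rho$. The thinned process is homogeneous and supercritical, so the same argument connects its big components throughout the layout. In each cube, its big component lies in that of the full process. This proves the claim for fixed $t$.

Now integrate over $t$. Bounded convergence applies on $[0,T]$, and the remaining integral is at most $T^{-1}\sum(d_{ij}^2+\tilde d_{ij}^2)$. By lemma 4(a),

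$$\sum_{i,j}|d_{ij}-\tilde d_{ij}|=o_P(N^2).$$

Clusters of size at least $\alpha N$ thus contribute an error of $o_P(N)$ to (1). For a smaller cluster, use $d_{ij}\le g_i+g_j$ and $\tilde d_{ij}\le R_i+R_j+b$. By Cauchy–Schwarz, both of its costs are at most $\sqrt\alpha\,O_P(N)$. Letting $\alpha\to0$ completes the proof. $\square$

**The spider.** For each island, glue half-lines at a common origin: one *leg* for each of its regions, and one *stem*. An object of $P_\nu$ with $R_i<b$ is placed on leg $\nu$ at depth $y_i=b-R_i$. Every other object is placed on the stem at depth $y_i=R_i-b$.

We use the usual embedding of a tree into the $L^2$ space of its length measure. Let $\phi_i$ be the indicator of the segment from the origin to the position of $i$. Then $\|\phi_i\|^2=y_i$, and $\|\phi_i-\phi_j\|^2$ is the length of the path between the two positions. Checking the possible positions gives, within an island,

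$$\tilde d_{ij}=\tfrac12(R_i+R_j)+\tfrac12\|\phi_i-\phi_j\|^2.\tag{2}$$

The *tip* $a_\nu$ is the vector belonging to depth $b$ on leg $\nu$. It satisfies $\|\phi_i-a_\nu\|^2=R_i$ for all objects of $P_\nu$ and all stem objects of the island.

Give each object weight $1/N$. Write $w(S)=|S|/N$ and $\langle f\rangle_S=N^{-1}\sum_{i\in S}f_i$, omitting $S$ when the sum is over all objects.

**Definition 3.** A labeling is *admissible* if no cluster meets two islands. For such a labeling, let $e_i$ be the squared distance from $\phi_i$ to the centroid of its cluster, and put $\Phi(c)=\langle e\rangle$. It is *near-optimal* if $\Phi(c)$ exceeds by at most $1$ the minimum over admissible labelings with the same number of available labels.

**Theorem 1.** *For every layout and every fixed number $k\ge K$ of labels, w.h.p. all minimizers of $H^{\rm PC}(c;D)$ are near-optimal.*

*Proof.* W.h.p. effective dissimilarities are $O(\ln N)$ within islands and of order $L$ between them. In particular, those within an island do not depend on the other islands. The optimal cost is $O(N\ln N)$.

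In a minimizer, each island has a cluster containing at least a $1/k$ fraction of its objects. If a fraction $f$ of that cluster lies on other islands, the cost is $\Omega(NfL)$. So $f=O(\ln N/L)$. In the embedding of $D$, the centroid of that cluster is then within squared distance $O(\ln N)$ of every object of the island.

A minimizer assigns each object to a nearest centroid. Two objects with the same label therefore have $d_{ij}=O(\ln N)$, and the minimizer is admissible.

By (2) and lemma 5, admissible labelings satisfy $H^{\rm PC}(c;D)/N=\langle R\rangle+\Phi(c)+o_P(1)$ uniformly. The first term does not depend on $c$. $\square$

## 4 Threshold Results

All results of this section hold w.h.p. for all near-optimal labelings at once. By theorem 1 they hold for **every minimizer of (1)**. There are $K$ labels unless stated otherwise.

From now on, implied constants depend only on $p$ unless indicated. Put $M=\mathbb ER+1$. By lemmas 3 and 4, w.h.p. for all $\nu\ge1$,

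$$0.9\le w(P_\nu)\le1.1,\qquad \langle R\rangle_{P_\nu}\le M,\qquad w(P_0)\le1,\qquad\langle R\rangle_{P_0}\le M,$$

and at least nine tenths of $P_\nu$ has $R_i\le r_0$. Each proof uses finitely many further statistics of the $R_i$, which do not depend on the labeling. Lemma 4(b) controls them, with lower bounds for open intervals and upper bounds for closed ones.

For an object $i$ in a cluster $C$, the embedding gives

$$e_i=\int q(x)^2\,dx,\tag{3}$$

where $q(x)$ is the fraction of $C$ that the point $x$ of the spider separates from $i$. Suppose $i$ is on leg $\nu$, and let $f_\nu(C)$ be the fraction of $C$ on that leg. Then leg $\nu$ contributes to (3) at least

$$(1-f_\nu(C))^2y_i\ \ge\ y_i-2bf_\nu(C).\tag{4}$$

We bound the optimal $\Phi$ by assigning objects to arbitrary centers, since passing to centroids only lowers the cost.

**Lower bounds on the loss.** The first lemma says that a center can always be made available at cost $O(b)$.

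**Lemma 6.** *Consider a near-optimal labeling of a connected layout with at least $K\ge2$ labels. For every vector $z$ and every set $S$ of objects, $\langle e-\|\phi-z\|^2\rangle_S=O(b)$.*

*Proof.* We have $\langle y\rangle\le\langle b+R\rangle=O(Kb)$. Hence there are two labels whose objects together contribute $O(b)$ to this sum. Replace their centers by the origin and $z$. Assign $S$ to $z$, and the remaining objects of the two labels to the origin. The cost changes by at most $O(b)-\langle e-\|\phi-z\|^2\rangle_S$, and it cannot fall by more than $1$. $\square$

**Lemma 7.** *Let $h=\max(b,2r_0)$, and let $C$ match region $\nu$.*

*(a) The objects of $C\cap P_\nu$ with $R_i\le r_0$ have weight at least $1/3$.*

*(b) Every $i\in C$ with $R_i\ge h$ has $e_i\ge h/50$.*

*(c) If $b\ge2r_0$ and $i\in C$ is not on leg $\nu$, then leg $\nu$ contributes at least $b/50$ to (3).*

*Proof.* Matching implies $|C\cap P_\nu|>|P_\nu|/2$ and $|C|<2|P_\nu|$. The objects in (a) therefore number at least $0.4|P_\nu|$, and they form at least a fifth of $C$.

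As the attachment level runs from $r_0$ to $h$, the corresponding position for region $\nu$ traces a path of length at least $h/2$. In both (b) and (c), its interior points separate $i$ from the objects in (a). So $q\ge1/5$ on the path. In (c) the path lies on leg $\nu$. $\square$

**Theorem 2.** *Let $\rho\le\rho_0(p,\varepsilon)$ and $K\ge e^{(1+\varepsilon)\eta/\rho}$. In every connected layout, w.h.p. every near-optimal labeling loses a region.*

*Proof.* Choose $0<\delta\le1/100$ with $(1+2\delta)^p\le1+\varepsilon/2$. Taking $\rho_0$ small makes $b$ as large as needed. Suppose no region is lost. Then the clusters can be numbered so that $C_\nu$ matches region $\nu$. Let $z_\nu$ be its centroid.

Using the tips as centers shows that $\Phi\le(K+1)M+1\le3MK$. At least $K/2$ regions therefore have $\langle e\rangle_{P_\nu}\le6M$. Fix one of them, and an object $i\in P_\nu$ with

$$(\tfrac12+\delta)b<R_i<b.\tag{5}$$

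We claim that $e_i\ge y_i+\delta b$.

Suppose first that $i\in C_\nu$. By lemma 7(a), some $j\in C_\nu\cap P_\nu$ has $R_j\le r_0$ and $e_j\le18M$. Thus $\|z_\nu-a_\nu\|=O(1)$, and

$$e_i\ge R_i-O(\sqrt b)\ge y_i+2\delta b-O(\sqrt b).$$

Suppose next that $i\in C_\mu$ with $\mu\ne\nu$. By lemma 7(c), each object of leg $\nu$ outside $C_\nu$ costs at least $b/50$. These objects therefore have total weight $O(1/b)$. Since $w(C_\mu)\ge1/3$, we get $f_\nu(C_\mu)=O(1/b)$. Adding the contributions of legs $\mu$ and $\nu$, by lemma 7(c) and (4), gives

$$e_i\ge b/50+y_i-O(1).$$

For large $b$ the claim follows in both cases.

Let $S$ consist of the objects satisfying (5) in all these regions. By lemma 3, $w(S)\ge\frac K8e^{-(1+2\delta)^p\eta/\rho}\ge\frac18e^{\varepsilon\eta/(2\rho)}$. Lemma 6 with $z=0$ gives $\delta\,w(S)=O(1)$, a contradiction for small $\rho$. $\square$

For still larger $K$, the objects on the stem take up many labels. Their number is governed by

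$$U=\sqrt{K\rho\,e^{-\lambda/\rho}}.$$

**Theorem 3.** *There is $\gamma=\gamma(p)>0$ with the following property. For every $\rho\in(0,1)$, every connected layout and every fixed integer $m\ge0$, w.h.p. every near-optimal labeling with $K+m$ labels loses at least $\lfloor\gamma U\rfloor-m$ regions.*

*Proof.* Put

$$h=\max(b,2r_0),\qquad\tau=\frac1{p\omega h^{p-1}},\qquad\sigma=Ke^{-\omega h^p},\qquad v=\sqrt{\sigma\tau/h}.$$

If $h=b$, then $v=U/\sqrt{p\lambda}$. Otherwise $v$ is a constant multiple of $\sqrt K\ge U$. So $v=\Omega(U)$. By choosing $\gamma$ small, we may assume that $v$ exceeds any given constant, and that $K\ge2$.

Split $(h,h+\tau)$ into $\ell=\lceil v\rceil$ equal open intervals. The choice of $r_0$ gives $\omega(h+\tau)^p\le\omega h^p+2$. By lemma 3 and $2e^2<15$, the objects with attachment level in any one interval have weight at least $\sigma/(15\ell)$. They all lie on the stem.

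Apply lemma 6 to these objects, with $z$ the vector of one of them. It shows that each interval has an object with

$$e_i\le\frac\tau\ell+O\!\left(\frac{h\ell}\sigma\right)\le\frac{M'\tau}\ell,$$

where $M'$ depends only on $p$. Here we used $h/\sigma=\tau/v^2$ and $\ell\le2v$. For large $v$ the bound is below $h/50$. By lemma 7(b), the cluster of this object matches no region.

If two of the selected objects share a cluster, then $|R_i-R_j|=\|\phi_i-\phi_j\|^2\le4M'\tau/\ell$. A cluster thus contains at most $4M'+2$ of them. So at least $\ell/(4M'+2)=\Omega(U)$ clusters match no region, and each remaining cluster matches at most one. $\square$

Several islands make the loss linear in $K$.

**Theorem 4.** *Let $\rho\le\rho_0(p,\varepsilon)$ and $K\ge e^{(1+\varepsilon)\eta/\rho}$. There is a layout in which w.h.p. every near-optimal labeling loses at least $Ke^{-(1+\varepsilon)\eta/\rho}$ regions.*

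*Proof.* Let $k=\lceil e^{(1+\varepsilon/2)\eta/\rho}\rceil$. Take $\ell=\lfloor K/k\rfloor\ge K/(2k)$ islands, with $K_g\ge k$ regions on island $g$ and $\sum_gK_g=K$. Suppose the labeling uses $k_g$ labels on island $g$.

If $k_g<K_g$, the island loses at least $K_g-k_g$ regions. If $k_g=K_g$, the restriction to the island is near-optimal, and it loses a region by theorem 2 with $\varepsilon/2$. The total loss is therefore at least the number of islands with $k_g\le K_g$.

The loss is also at least $\sum_g(K_g-k_g)_+$. Since $\sum_gk_g\le K$, this is at least the number of islands with $k_g>K_g$. Hence at least $\ell/2\ge K/(4k)$ regions are lost, which gives the claim for small $\rho$. $\square$

**Matching upper bounds.** We now show that the exponents in theorems 2 and 4 are optimal, and that theorem 3 has the right order for small $\rho$.

**Theorem 5.** *Let $\rho\le\rho_0(p,\varepsilon)$. W.h.p., in every near-optimal labeling, the number of regions that are not $\varepsilon$-recovered is*

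*(a) at most $Ke^{-(1-\varepsilon)\eta/\rho}$, for every layout;*

*(b) at most a constant times $1+U$, for every connected layout. The constant depends only on $p$ and $\varepsilon$.*

*Proof.* Choose $0<\delta\le\min(1/20,\varepsilon/2)$ with $(1-4\delta)^p\ge1-\varepsilon/2$. We take $b$ large in terms of $\delta$ and $p$.

*Step 1: regular regions.* Call a cluster *anchored* at $\nu$ if it lies on the island of region $\nu$ and its centroid is within distance $\delta\sqrt b$ of $a_\nu$. No cluster is anchored at two regions, since tips are $\sqrt{2b}$ apart.

For each region that has an anchored cluster, select one, $C_\nu$, with centroid $z_\nu$. Let $u$ be the number of regions without an anchored cluster. At most $u$ clusters are not selected, and we call them *free*. Put

$$s_\nu=\sum_{C\text{ free}}f_\nu(C),\qquad\text{so that}\qquad\sum_\nu s_\nu\le u.$$

A region is *regular* if it has an anchored cluster and $s_\nu\le\delta/2$. At most $u+2u/\delta\le3u/\delta$ regions are not regular.

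Let $\nu$ be regular and let $i$ be on leg $\nu$. The triangle inequality gives

$$\|\phi_i-z_\nu\|^2\le(\sqrt{R_i}+\delta\sqrt b)^2\le R_i+3\delta b.\tag{6}$$

If $i\notin C_\nu$, then

$$e_i\ge\min\{(1-2\delta)b,\ y_i-2bs_\nu\}\ge\min\{(1-2\delta)b,\ (1-\delta)b-R_i\}.\tag{7}$$

Indeed, a centroid anchored at $\mu\ne\nu$ has norm at least $(1-\delta)\sqrt b$ on leg $\mu$, where $\phi_i$ vanishes. For a free cluster, use (4).

*Step 2: regular regions are recovered.* By (6) and (7), assigning an object of $P_\nu\setminus C_\nu$ with $R_i\le b/8$ to $z_\nu$ lowers its cost by at least $b/2$. By near-optimality, such objects have weight at most $2/b$. The objects of $P_\nu$ with $R_i>b/8$ have weight at most $8M/b$. Thus $w(P_\nu\setminus C_\nu)=O(1/b)$.

Also $(1-f_\nu(C_\nu))^2b\le\|z_\nu-a_\nu\|^2\le\delta^2b$. So at most a fraction $\delta$ of $C_\nu$ lies outside $P_\nu$. The overlap is at least $1-\delta-O(1/b)\ge1-\varepsilon$. It remains to bound $u$.

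*Step 3: the cost of a region without an anchored cluster.* In such a region, the objects with $R_i\le\delta^2b/4$ have weight at least $1/2$. They lie within distance $\delta\sqrt b/2$ of the tip, so each has $e_i\ge\delta^2b/4$. The region contributes at least $\delta^2b/8$ to $\Phi$.

*Step 4: proof of (a).* Put $t_1=(\frac12-2\delta)b$ and $I_\nu=\{i\in P_\nu:R_i\le t_1\}$. For regular $\nu$ and $i\in I_\nu$, the bound (6) is at most $(\frac12+\delta)b$, and the bound (7) is at least this value. Hence

$$e_i\ge\|\phi_i-z_\nu\|^2\qquad(\nu\text{ regular},\ i\in I_\nu).\tag{8}$$

Let $W_\nu=\min_z\langle\|\phi-z\|^2\rangle_{I_\nu}$. Taking $z=a_\nu$ shows $W_\nu\le M$. By (8) and step 3,

$$\Phi\ge\sum_\nu W_\nu-\frac{3Mu}\delta+\frac{u\delta^2b}8\ge\sum_\nu W_\nu+\frac{u\delta^2b}{10}.$$

For comparison, assign all of $P_\nu$ to the centroid of $I_\nu$. Assign each bridge object to any of these centers on its island. The center for region $\nu$ is within squared distance $2M$ of $a_\nu$. An object outside the sets $I_\nu$ therefore costs at most $2R_i+4M$. By lemmas 3 and 4, the total cost is at most

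$$\sum_\nu W_\nu+O(Kb\,e^{-\omega t_1^p})+O(1).$$

Near-optimality gives $u\delta^2b/10\le O(Kb\,e^{-\omega t_1^p})+O(1)$. If $u\ge1$ and $b$ is large, the last term is at most half the left side. So in all cases $u=O(\delta^{-2}Ke^{-\omega t_1^p})$.

Finally, $\omega t_1^p=(1-4\delta)^p\eta/\rho\ge(1-\varepsilon/2)\eta/\rho$. For small $\rho$ this yields $3u/\delta\le Ke^{-(1-\varepsilon)\eta/\rho}$.

*Step 5: proof of (b).* We now let each leg use the origin as a second center, and define

$$V_\nu=\min_z\big\langle\min(\|\phi-z\|^2,\,y)\big\rangle_{\text{leg }\nu}\le M.$$

Let $\nu$ be regular. Objects of $I_\nu$ obey (8). Any other object of leg $\nu$ has $y_i\le(1-2\delta)b$. By (7), it either belongs to $C_\nu$ or has $e_i\ge y_i-2bs_\nu$. These other objects have weight at most $M/t_1\le5M/(2b)$. The leg thus costs at least $V_\nu-5Ms_\nu$. With step 3 we obtain

$$\Phi\ge\sum_\nu V_\nu-5Mu-\frac{3Mu}\delta+\frac{u\delta^2b}8\ge\sum_\nu V_\nu+\frac{u\delta^2b}{10}.\tag{9}$$

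Let $j=\lceil U\rceil$. If $2j>K$ the claim is trivial, so assume $2j\le K$. Put $\tau=1/(p\omega b^{p-1})$. For each integer $k\ge0$, place $\lfloor j2^{-k}\rfloor$ equally spaced centers on the stem interval $[k\tau,(k+1)\tau)$, starting at its left end. This uses at most $2j$ centers, and one of them is the origin.

Every point of the $k$-th interval is within squared distance $2(k+1)2^k\tau/j$ of a center. If $2^k\le j$ this follows from the spacing, and otherwise the origin serves. By lemma 3 and convexity, $\Pr(R\ge b+k\tau)\le2e^{-\lambda/\rho}e^{-k}$. Since $2<e$, the series over $k$ converges. The stem objects coming from the regions therefore cost

$$O(Ke^{-\lambda/\rho}\tau/j)=O(U^2b/j)=O(Ub).$$

The bridge objects cost at most $M$ when assigned to the origin.

Give $K-2j$ legs the centers attaining $V_\nu$. Assign the other legs to the origin, at a cost of at most $1.1b$ each. The total cost is at most $\sum_\nu V_\nu+O((1+U)b)$. Comparison with (9) gives $u=O(\delta^{-2}(1+U))$, and steps 1 and 2 complete the proof. $\square$

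Combining the bounds yields the threshold.

**Corollary 1.** *Let $K\ge K_0(p,\varepsilon)$.*

*(a) If $\rho\le(1-\varepsilon)\eta/\ln K$, then in every layout, w.h.p. every minimizer of (1) $\varepsilon$-recovers all regions.*

*(b) If $(1+\varepsilon)\eta/\ln K\le\rho<1$, then in every connected layout, w.h.p. every minimizer of (1) loses a region.*

*Proof.* For (a), theorem 5(a) with $\varepsilon/2$ bounds the number of exceptions by a quantity below one. For (b), use theorem 2 if $\rho\le\rho_0$. Otherwise $U\ge(K\rho_0e^{-\lambda/\rho_0})^{1/2}$, and theorem 3 applies for large $K$. $\square$

## 5 Comparison with Single Linkage

Two classical rules based on the same dissimilarities put the threshold in context.

The first stops single linkage at $K$ clusters. For every fixed $t$, the graph $G_t$ has order $N$ isolated objects, so this rule stops at a level above $t$. The proof of lemma 5 shows that, for large $t$, nearly all objects of a connected layout are already in one component. The rule therefore puts all but $o_P(N)$ objects into a single cluster, for every fixed $\rho>0$. Theorem 5 confirms the claim of [4] that the connectivity kernel improves on it.

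The second rule, studied in [5, 9], cuts the tree at a fixed level and keeps its large components. Take $r_c<t<b$. By the proof of lemma 5, each region has a component of $G_t$ that contains all but $o_P(N)$ of its objects with $R_i\le t$. This component contains no object of another region, no object with $R_i>t$, and only $o_P(N)$ bridge objects. Its overlap with the region tends to $\theta(t)$.

Fix $t$ with $\theta(t)>1-\varepsilon$. Then these components $\varepsilon$-recover all regions whenever $\rho<(r_c/t)^p$, regardless of $K$. So for small fixed $\rho$, the regions lost in theorems 2–4 are still visible in the effective dissimilarities. The factor $1/\ln K$ is introduced by minimizing (1).

## 6 Conclusion

For large Poisson samples from $K$ equal uniform regions connected by thin bridges, connectivity kernel clustering tolerates a relative bridge density of $(\eta+o(1))/\ln K$ and no more. For small $\rho$ above this threshold, it loses on the order of $1+\sqrt{K\rho\,e^{-\lambda/\rho}}$ regions. If the layout may have several islands, the worst fraction of lost regions is $e^{-(\eta+o(1))/\rho}$ for large $K$. Better optimization cannot remove these losses, since they occur at the global optimum.

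The results are asymptotic, and we have not computed $K_0$, $\rho_0$ or the required sample size. They do not contradict the experiments of [4] with two or three clusters. We have also not analyzed the variants that first truncate the kernel by PCA or that optimize by Ward's method.
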